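# Tuning-free efficient rank-likelihood inference for the semiparametric transformation model with smooth log-concave errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the linear transformation model when both the monotone transformation and the error distribution are unknown. The available efficient estimators depend on tuning parameters, and the available tuning-free estimators are not efficient in general. We maximize the probability of the entire observed ranking over the regression coefficients and over all log-concave error densities. No bandwidth, sieve, penalty, trimming or sample splitting is used. Suppose that the covariates are bounded and satisfy mild continuity conditions, and that the true error density is log-concave and satisfies smoothness and curvature conditions met by the normal, logistic and extreme value laws. We prove that every global maximizer is root-$n$ consistent and asymptotically normal for the coefficients, and attains the information bound of the model with an unrestricted error distribution. The same holds pointwise for the distribution function of the difference of two errors. The rank likelihood ratio has a chi-squared limit, so inference needs no tuning either.

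## 1. Introduction

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent and identically distributed, with $X_i\in\mathbb R^p$ and $p\ge2$. The linear transformation model is

$$H(Y_i)=X_i^T\beta_0+\epsilon_i. \tag{1}$$

Here $H$ is an unknown strictly increasing map of an interval onto $\mathbb R$. The error $\epsilon_i$ is independent of $X_i$, with unknown density $f_0$ and distribution function $F_0$. We fix scale and location by $\|\beta_0\|=1$ and $F_0(0)=1/2$. Besides $\beta_0$, we estimate the *pairwise link* $\Gamma_0(t)=P(\epsilon_1-\epsilon_2\le t)$, for which

$$P(Y_1>Y_2\mid X_1,X_2)=\Gamma_0\{(X_1-X_2)^T\beta_0\}. \tag{2}$$

Extreme value errors give the proportional hazards model, logistic errors give the proportional odds model, and normal errors give the nonparametric Box–Cox model. Leaving $f_0$ unspecified avoids a choice among them. All three densities are log-concave. In model (1), log-concavity means that $Y$ has a monotone likelihood ratio in the index $X^T\beta_0$, a property that does not depend on the scale of $Y$.

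Yu, Li, Chen, Yuan and Qin (2021) asked for a method that has no tuning parameter and makes full use of the data. They proposed a likelihood for the pairwise comparisons (2), with a shape constraint in place of smoothing. Their estimators meet the first goal. To our knowledge, no estimator has been shown to meet both goals when $H$ and $f_0$ are both unknown.

We show that both are met if the pairwise likelihood is replaced by the likelihood of the whole ranking, and the shape constraint is placed on the error density. We assume bounded covariates, a continuously distributed index with some variation of the covariates around it, and a smooth log-concave $f_0$ with enough curvature (Conditions 1–3 in the Appendix). Under these conditions:

1. The maximum rank likelihood estimator of $\beta_0$ is semiparametrically efficient (Theorem 1).
2. The profile rank log-likelihood is locally quadratic, and Wilks' theorem holds (Theorem 2).
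3. The plug-in estimator of $\Gamma_0(t)$ is efficient for each $t$ (Theorem 3).

The main difficulty is that the criterion is an $n$-fold integral, maximized over an infinite-dimensional class. It is neither an i.i.d. sum nor a U-statistic. We never approximate this integral. Instead, we impute the latent responses from the *fitted* model given the ranks. The imputed sample behaves like an i.i.d. sample from the fitted model, to precision about $n^{-2/5}$, although the fit depends on the same ranks (Lemma 4). Invariance of the ranks then supplies exact score equations for $H$, and the shape constraint supplies nearly exact ones for $f_0$.

Section 2 reviews existing methods, Section 3 defines the estimator, Section 4 states its asymptotic properties, and Section 5 discusses limitations. The conditions are in the Appendix and all proofs are in the Supplementary Material.

## 2. Existing Methods

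### 2.1 Methods based on comparisons of a few responses

The estimators of Han (1987), Cavanagh and Sherman (1998) and Abrevaya (2003) maximize U-statistics of fixed order. They need no tuning and are root-$n$ consistent. Given such an estimator, Horowitz (1996) estimated $H$ and $F_0$ at the root-$n$ rate using kernels.

Yu et al. (2021) maximized the binomial log-likelihood of the indicators $1\{Y_i>Y_j\}$ over $\beta$ and all monotone links. They obtained the rate $n^{-1/3}$ for the maximizer. For a related score estimator and its link estimator they proved asymptotic normality, under a linearity condition on the covariates. Their confidence intervals use a bootstrap whose validity they left open. Remark 2 shows that their score estimator is inefficient for normal and extreme value errors.

### 2.2 Likelihood methods

For a *known* error law, the rank likelihood was used by Kalbfleisch and Prentice (1973), Pettitt (1982) and Doksum (1987). Bickel and Ritov (1997) showed that the ranks lose no information asymptotically. Hoff and Basu (2026) treat ordinal responses with normal errors. Zeng and Lin (2007) developed efficient nonparametric maximum likelihood, also for a specified error law.

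For a *known* transformation, Dümbgen, Samworth and Schuhmacher (2011) proposed maximizing over log-concave error densities and proved consistency. See Laha (2021) for the symmetric location problem, and Feng, Kao, Xu and Samworth (2024) for a score-matching method with a kernel pilot estimate.

With both components unknown, the closest result is that of Tang, He, Xu and Zhu (2023). They prove efficiency of a spline sieve estimator of $\beta_0$. Their method allows censoring and does not need log-concavity, but the dimensions of two spline spaces must be chosen to grow at suitable rates.

## 3. Proposed Estimation Method

Let $R$ be the rank vector of $Y_1,\dots,Y_n$. Given the covariates, its probability under $(\beta,f)$ is

$$L(\beta,f)=\int_{\mathbb R^n}1\{\operatorname{rank}(z)=R\}\prod_{i=1}^n f(z_i-X_i^T\beta)\,dz, \tag{3}$$

whatever $H$ may be. Let $\mathcal B$ be the unit sphere, and let $\mathcal F$ be the class of all upper semicontinuous log-concave densities with median zero. Members of $\mathcal F$ may have any scale, kinks and bounded support. Define

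$$(\hat\beta,\hat f)\in\operatorname*{argmax}_{\beta\in\mathcal B,\ f\in\mathcal F}L(\beta,f),\qquad pl(\beta)=\sup_{f\in\mathcal F}\log L(\beta,f).$$

With $\hat F$ the distribution function of $\hat f$, put $\hat\Gamma(t)=\int\hat F(e+t)\,d\hat F(e)$.

**Remark 1.** Order the observations by response. Set $A_0=1$ and $A_i(z)=\int_{-\infty}^zA_{i-1}(u)f(u-X_i^T\beta)\,du$. Then $L=A_n(\infty)$, so (3) needs only $n$ one-dimensional integrations. Together with the backward recursion, this gives the conditional law of each residual given $R$. An EM step for $f$ replaces it by the log-concave projection of the average of these laws. Our theorems concern global maximizers; we make no claim about the convergence of an algorithm.

## 4. Asymptotic Properties

Write $S=X^T\beta_0$, $Z=H(Y)=S+\epsilon$, $\psi_0=-f_0'/f_0$ and $\pi=\min(F_0,1-F_0)$. For a function of $(x,e)$, a prime denotes the derivative in $e$.

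### 4.1 The efficient score

Efficiency refers to the model in which $(X,Y)$ is fully observed and the error density, the increasing function $H$ and the law of $X$ are unrestricted. The score for $\beta$ is $X\psi_0(\epsilon)$. The nuisance tangent space $\mathcal T$ is the closed span of the centered square-integrable functions of $\epsilon$, those of $X$, and the scores $b(Z)\psi_0(\epsilon)-b'(Z)$ with $b\in C^1$ compactly supported.

Call a function $u$ *tame* if $\sup_{|s|\le B}|u(e+s)|\le C_{B,\eta}\,\pi(e)^{-\eta}$ for all $e$, for every $B,\eta>0$. Tame functions of $\epsilon$ or $Z$ have moments of all orders.

**Lemma 1.** *Assume Conditions 1–3. Let $v\in\mathbb R^p$, and let $h\in C^2$ have $h,h',h''$ bounded and $Eh'(\epsilon)=0$.*

*(a) There is $a\in C^3$, linear in $(v,h)$ and with $a,a',a'',a'''$ tame, such that*

$$w(x,e)=v^Tx+a(e+x^T\beta_0)-E\{v^TX+a(e+S)\},\qquad g_{v,h}=w\psi_0-w'+h$$

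*satisfy $E\{g_{v,h}'(X,\epsilon)\mid Z\}=0$.*

*(b) The vector $\tilde\ell$ defined by $v^T\tilde\ell=g_{v,0}$ is the efficient score for $\beta$. It satisfies $\beta_0^T\tilde\ell=0$, and $I_0=E\tilde\ell\tilde\ell^T$ has rank $p-1$.*

Put $U_n=n^{-1/2}\sum_i\tilde\ell(X_i,\epsilon_i)$, and let $I_0^+$ be the Moore–Penrose inverse of $I_0$.

### 4.2 Asymptotic distribution of the estimators and of the likelihood ratio

**Theorem 1.** *Assume Conditions 1–3. With probability tending to one, a maximizer $(\hat\beta,\hat f)$ exists. Every sequence of maximizers satisfies*

$$\sqrt n(\hat\beta-\beta_0)=I_0^+U_n+o_p(1)\rightsquigarrow N(0,I_0^+),$$

*so $\hat\beta$ is regular and efficient. Moreover, $\sup_e|\hat F(e)-F_0(e)|=O_p(n^{-2/5+\eta})$ for every $\eta>0$.*

**Corollary 1.** *Assume Conditions 1–3, and suppose that $E(X\mid S)$ is affine in $S$. Then $\tilde\ell=\{X-E(X\mid S)\}\psi_0(\epsilon)$. Hence $\hat\beta$ attains the parametric information bound for $\gamma/\|\gamma\|$ in the model $H(Y)=\alpha+X^T\gamma+\epsilon$ with both $H$ and $f_0$ known.*

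**Remark 2.** In general, $\tilde\ell-E(\tilde\ell\mid S,\epsilon)=\{X-E(X\mid S)\}\psi_0(\epsilon)$. So $\tilde\ell$ is unbounded whenever $\psi_0$ is, as for normal and extreme value errors. No estimator with a bounded influence function is then efficient. This applies to the score estimator of Yu et al. (2021), whose expansion in their Theorem 2 is a U-statistic with a bounded kernel.

**Theorem 2.** *Assume Conditions 1–3. Uniformly over $\beta\in\mathcal B$ with $\|\beta-\beta_0\|\le n^{-1/2}\log n$,*

$$pl(\beta)-pl(\beta_0)=\sqrt n\,U_n^T(\beta-\beta_0)-\tfrac n2(\beta-\beta_0)^TI_0(\beta-\beta_0)+o_p(1). \tag{4}$$

*Consequently $2\{pl(\hat\beta)-pl(\beta_0)\}\rightsquigarrow\chi^2_{p-1}$. If $\beta_0$ lies in a linear subspace $\mathcal V$ of codimension $q\ge1$, then*

$$2\Big\{pl(\hat\beta)-\max_{\beta\in\mathcal B\cap\mathcal V}pl(\beta)\Big\}\rightsquigarrow\chi^2_q.$$

This gives tests of $\beta_j=0$ and confidence sets for ratios $\beta_j/\beta_k$, with no variance estimate and no resampling.

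**Theorem 3.** *Assume Conditions 1–3 and fix $t\in\mathbb R$. Put $h_t(e)=F_0(e+t)+1-F_0(e-t)$, $g_t=g_{0,h_t}$ and*

$$\zeta_t=g_t-Eg_t-E(g_t\psi_0X)^TI_0^+\tilde\ell.$$

*Then*

$$\sqrt n\{\hat\Gamma(t)-\Gamma_0(t)\}=n^{-1/2}\sum_i\zeta_t(X_i,\epsilon_i)+o_p(1),$$

*and $\zeta_t$ is the efficient influence function of $\Gamma_0(t)$.*

## 5. Discussion

Under Conditions 1–3, maximizing a single likelihood gives efficient estimates and asymptotically valid tests in model (1), with nothing left for the user to choose. All responses are used, including the most extreme ones.

The results require the true error density to be log-concave, which the pairwise methods do not. We have not studied misspecification, censoring or ties, and we report no numerical experiments. Since $\hat F$ is only shown to converge at a rate near $n^{-2/5}$, pointwise efficiency for $F_0$, and likewise for $H$, is not established.

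## Appendix: Technical Conditions

**Condition 1.** $X$ is bounded, and $S$ has a density of bounded variation.

**Condition 2.** There exist a vector $x_0$ with $x_0^T\beta_0=1$, a nonempty open interval $\mathcal S$, a constant $c_0>0$, and a probability measure $\nu$ on $\beta_0^\perp$ with covariance of rank $p-1$, such that for all $u\ge0$,

$$Eu(X)\ge c_0\int\!\!\int_{\mathcal S}u(sx_0+x_\perp)\,ds\,\nu(dx_\perp).$$

**Condition 3.** $f_0$ is positive, $\log f_0\in C^3(\mathbb R)$, and for some $c,C>0$,

$$\psi_0'\ge cf_0,\qquad|\psi_0''|\le C\psi_0'.$$

**Remark 3.** Condition 2 holds if $X$ has a density bounded below on some ball. It also allows discrete covariates, with $x_0$ taken along a continuous one. Condition 3 implies log-concavity; its second part is the self-concordance condition of Bach (2010). Direct differentiation verifies Condition 3, at any location and scale, for the normal, logistic and extreme value laws. It also holds for the gamma frailty family $1-F_0(e)=\{1+\vartheta\exp(e)\}^{-1/\vartheta}$, $0<\vartheta\le1$, which joins proportional hazards to proportional odds.

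---

# Supplementary Material

## S1. Notation and Some Preliminary Results

Conditions 1–3 are in force throughout, and $n$ is large. The positive constants $c,C$ may change from line to line. Probabilities are outer probabilities where necessary. We write $A\lesssim B$ if, for every $\eta>0$, $|A|\le n^\eta B$ for all large $n$, uniformly in the other variables. We write $\tilde O(B)$ for such a quantity $A$. Sample averages are denoted by $\mathbb P_n$. Put

$$r=n^{-2/5}\log^2n,\qquad\tau=1/\log n,\qquad J=\{e:\pi(e)\ge n^{-3/5}\}.$$

Let $m$ and $G_0$ be the density and distribution function of $Z$. Put $\pi_Z=\min(G_0,1-G_0)$ and $J_Z=\{\pi_Z\ge n^{-3/5}\}$.

We use three standard facts about log-concave densities on $\mathbb R$ (see Samworth 2018 for background). Their hazard rates and reversed hazard rates are monotone. Those with mean zero and variance one, called *standardized*, satisfy $f(e)\le C\exp(-c|e|)$ with absolute constants. The standardized densities form a compact subset of $L_1$.

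**Tails of $f_0$.** Monotone hazards give $f_0\ge c\pi$. Hence $\pi$ decays at least exponentially, and $\{\pi\ge1/n\}$ has length $O(\log n)$. Integrating $|\psi_0''|\le C\psi_0'$ twice from the mode gives

$$\psi_0'\le C(1+|\psi_0|),\qquad|\psi_0(e)|\le C\{1+|e|+|\log f_0(e)|\}.$$

In particular, $\log\psi_0'$ and $\log(1+|\psi_0|)$ are Lipschitz. Within any bounded distance of $\{\pi\ge1/n\}$ we therefore have

$$|\psi_0|+\psi_0'+|\psi_0''|\le C\log n,\qquad c\pi\le f_0\le C\pi\log n. \tag{S1}$$

The last bound follows by integrating $f_0$ over an adjacent interval of length $\tau$. In this region $\pi$, $f_0$ and $\psi_0'$ change by bounded factors over distances $O(\tau)$.

In a tail where $\psi_0$ is bounded, $\psi_0'$ is integrable and so tends to zero. In a tail where $\psi_0$ is unbounded, $\pi$ decays faster than any exponential, while $\psi_0,\psi_0',\psi_0''$ grow at most exponentially. Thus these three functions are tame.

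**A metric.** For $u,u'\in[0,1]$ put

$$d(u,u')=\max\{|\sqrt u-\sqrt{u'}|,\ |\sqrt{1-u}-\sqrt{1-u'}|\}.$$

Let $\Psi$ be any mixture of shifts of $F_0$, with shifts in a fixed bounded set, and let $\pi_\Psi=\min(\Psi,1-\Psi)$. Then

$$d\{\Psi(y),\Psi(y')\}\le C|y-y'|, \tag{S2}$$

$$d\{\Psi(y),\Psi(y')\}\le\Delta\le\tfrac12\sqrt{\pi_\Psi(y)}\quad\Longrightarrow\quad|y-y'|\le C\Delta/\sqrt{\pi_\Psi(y)}. \tag{S3}$$

Indeed, Cauchy–Schwarz gives $f_0\le(E\psi_0^2)^{1/2}\sqrt\pi$, so $\Psi'\le C\sqrt{\pi_\Psi}$, which yields (S2). Also $\Psi'\ge c\pi_\Psi$, so the logit of $\Psi$ has derivative at least $c$, which yields (S3).

**Lemma 2.** *With probability tending to one, the following hold. We have $L(\beta_0,f_0)\ge\exp(cn)/n!$. We have $L(\beta,f)<1/n!$ whenever $f$ has standard deviation below $n^{-2}$. The function $pl$ is continuous, and the supremum defining it is attained whenever $pl(\beta)>-\log n!$.*

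*Proof.* Kendall's tau of $(S,Y)$ is positive. Let $A$ be the event that its sample version exceeds half this value, so that $P(A)\to1$. If $R$ were uniform and independent of the covariates, $A$ would have probability at most $\exp(-2cn)$, by Hoeffding's (1963) inequality for U-statistics. Hence $P\{A,\ n!L(\beta_0,f_0)\le\exp(cn)\}\le\exp(-cn)$.

If $f$ has standard deviation $\varsigma$ and standardized version $f^\circ$, then $L(\beta,f)=L(\gamma,f^\circ)$ with $\gamma=\beta/\varsigma$. The covariance of $X$ is nonsingular, and $P(Y_1<Y_2\mid X_1,X_2)\ge c$. A finite net of directions shows that, with probability tending to one, every $\gamma$ admits a pair with $Y_i<Y_j$ and $(X_i-X_j)^T\gamma\ge c\|\gamma\|$. Then $L(\gamma,f^\circ)\le C\exp(-c\|\gamma\|)$, which is below $1/n!$ for $\|\gamma\|\ge n^2$.

Finally, $L(t\beta,f^\circ)$ is continuous on the compact set of $\beta\in\mathcal B$, $t\in[0,n^2]$ and standardized $f^\circ$. It equals $1/n!$ at $t=0$. The last claims follow. ∎

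## S2. Proof of Lemma 1

For a known error law, the least favorable direction solves a Sturm–Liouville problem (Klaassen 2007). The unknown error law adds a nonlocal term, which we handle by the Fredholm alternative.

**Part (a).** We solve

$$m(z)E(w'\mid Z=z)=-E[(w\psi_0'+h')1\{Z>z\}]. \tag{S4}$$

The left side is $E\{(w'f_0)(X,z-S)\}$. Differentiating (S4) therefore gives $E(w''-w'\psi_0-w\psi_0'-h'\mid Z)=0$, which is the claim. Since $E(w\mid\epsilon)=0$ and $Eh'=0$, the factor $-1\{Z>z\}$ can be replaced by $1\{Z\le z\}$. The two tails can thus be treated alike.

Take $a(0)=0$ and $u=a'$. Put $\bar u(e)=Eu(e+S)$ and $w_u(s,e)=a(e+s)-Ea(e+S)$. Then (S4) reads $u=Tu+u_0$, where

$$Tu(z)=E\{\bar u(\epsilon)\mid Z=z\}-\frac{E[w_u(S,\epsilon)\psi_0'(\epsilon)1\{Z>z\}]}{m(z)},$$

$$u_0(z)=-\frac{E[\{v^T(X-EX)\psi_0'(\epsilon)+h'(\epsilon)\}1\{Z>z\}]}{m(z)}.$$

The function $u_0$ is bounded, because $\int_y^\infty(1+\psi_0')f_0\le C\int_y^\infty\psi_0f_0=Cf_0(y)$ for large $y$.

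We work in the Banach space of continuous $u$ with $\|u\|=\sup|u|/V<\infty$. Here $V(z)=\exp(\kappa z)$ for $z\ge0$, and $V$ is defined in the same way, with its own rate, for $z\le0$.

*Contraction in the tails.* Let $\lambda=\psi_0(+\infty)\in(0,\infty]$, let $s_+$ be the essential supremum of $S$, and let $\alpha=\limsup_{e\to\infty}\psi_0'/\psi_0<\infty$. Take $0<\kappa<\lambda/2$. For $\|u\|\le1$ and large $e$ and $y$,

$$|w_u(s,e)|\le\kappa^{-1}V(e+s_+),\qquad\int_y^\infty V\psi_0f_0\le2V(y)f_0(y).$$

The second bound holds because $-(Vf_0)'=(\psi_0-\kappa)Vf_0$. Hence

$$\limsup_{z\to\infty}\sup_{\|u\|\le1}\frac{|Tu(z)|}{V(z)}\le\Big\{E\exp(\kappa S)+\frac{2\alpha}{\kappa}\exp(\kappa s_+)\Big\}\lim_{z\to\infty}E\{\exp(-\kappa S)\mid Z=z\}.$$

If $\lambda<\infty$, then $\alpha=0$ and $f_0(z-s)/f_0(z)\to\exp(\lambda s)$. The bound equals $E\exp(\kappa S)\,E\exp\{(\lambda-\kappa)S\}/E\exp(\lambda S)$. This is less than one for every admissible $\kappa$, since strictly increasing functions of $S$ are positively correlated.

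If $\lambda=\infty$, the conditional law of $S$ concentrates at $s_+$. The bound equals $E\exp\{-\kappa(s_+-S)\}+2\alpha/\kappa$, which is less than one for large $\kappa$.

*Compactness in the center.* With $p_S$ the density of $S$, we have $\bar u'(e)=-\int u(e+s)\,dp_S(s)$. So $Tu\in C^1$, and its derivative is locally bounded uniformly over $\|u\|\le1$. Let $\chi$ be a compactly supported cutoff that equals one on a long interval. Then $\chi T$ is compact by Arzelà–Ascoli, and $\|(1-\chi)T\|<1$. Thus $1-T$ is Fredholm of index zero.

*Injectivity.* Suppose $u=Tu$. Multiply (S4), with $v=0$ and $h=0$, by $u(z)$ and integrate. This gives $E\{w'u(Z)\}+E\{w\psi_0'a(Z)\}=0$. Since $w$ and $w'$ are centered given $\epsilon$, we get $E(w'^2+\psi_0'w^2)=0$. So for every $e$, $a(e+s)$ does not depend on $s\in\mathcal S$, and $u=0$.

Hence (S4) has a unique solution in this space, and it is linear in $(v,h)$. When $\lambda<\infty$, the solution is the same for all small $\kappa$, because the spaces are nested. When $\lambda=\infty$, $V$ is itself tame in that tail. So $u$ and $a$ are tame.

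Now differentiate $u=Tu+u_0$ twice. Each derivative of $\bar u$ needs one derivative fewer of $u$. All other terms are products and conditional expectations of continuous tame functions already obtained, including $\psi_0,\psi_0',\psi_0'',h',h''$. So $u\in C^2$, with $u'$ and $u''$ tame.

**Part (b).** Write $g=g_{v,h}$. Centering of $w$ and integration by parts in $e$ give

$$E(g\mid\epsilon)=h,\qquad E(g\mid X)=Eh,\qquad E[g\{b(Z)\psi_0-b'(Z)\}]=E\{g'b(Z)\}=0. \tag{S5}$$

Also $g-Eg-v^TX\psi_0\in\mathcal T$. Indeed, it is the sum of a function of $\epsilon$ and of $a(Z)\psi_0-a'(Z)$, which is an $L_2$ limit of scores with $a$ cut off. For $h=0$, these facts say that $\tilde\ell$ is the residual of $X\psi_0$ after projection on $\mathcal T$. In particular $E(\tilde\ell\psi_0X^T)=I_0$.

For $v=\beta_0$ and $h=0$, the solution is $a(z)=-z$, so $\beta_0^T\tilde\ell=0$. The identity in Remark 2 follows from the form of $w$, and it gives

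$$v^TI_0v\ge E\psi_0^2\cdot E\operatorname{var}(v^TX\mid S).$$

By Condition 2, this is positive for nonzero $v\perp\beta_0$. ∎

## S3. The Imputed Sample

The first lemma bounds every log-concave likelihood by one of a small number of likelihoods. It starts from the optimality conditions of the discrete log-concave maximum likelihood estimator (Balabdaoui, Jankowski, Rufibach and Pavlides 2013).

**Lemma 3.** *Let $M\le n^5$. There is a set $\mathcal Q$ of probability vectors on $\{1,\dots,M\}$, with $\log|\mathcal Q|\le Cn^{1/5}\log^2n$, that has the following property. For every log-concave probability vector $q$ and all $j_1,\dots,j_n$, some $\tilde q\in\mathcal Q$ satisfies*

$$\prod_iq(j_i)\le\exp\Big\{4n^{1/5}-\frac n2\|\sqrt q-\sqrt{\tilde q}\|_2^2\Big\}\prod_i\tilde q(j_i).$$

*Proof.* Let $\phi$ maximize $n^{-1}\sum_i\phi(j_i)-\sum_j\exp\phi(j)$ over concave functions on $\{\min j_i,\dots,\max j_i\}$. Put $\hat q=\exp\phi$ on this set and $\hat q=0$ elsewhere. Let $\mathcal K$ consist of the two endpoints and the kinks of $\phi$. Perturbing $\phi$ shows that

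$$n^{-1}\sum_iu(j_i)\le\sum_ju(j)\hat q(j) \tag{S6}$$

for concave $u$, and that equality holds for every $u$ that is linear between consecutive points of $\mathcal K$. So $\hat q$ is a probability vector. Applying (S6) to $\phi$ and $\log q$ gives

$$\sum_i\log\frac{\hat q}{q}(j_i)\ge n\sum_j\hat q\log\frac{\hat q}q\ge n\|\sqrt{\hat q}-\sqrt q\|_2^2. \tag{S7}$$

Comparison with the uniform distribution, together with concavity, gives $-n\log M\le\phi\le0$.

Put $\kappa=n^{-1/5}$. We thin $\mathcal K$ by keeping the endpoints, a maximizer of $\phi$, and the following knots on each side of that maximizer:

- both ends of every linear piece on which $\phi$ meets a level $-l\kappa$, for $0\le l\le\lceil\kappa^{-1}\log(Mn^4)\rceil$;
- every knot at which the absolute slope passes a threshold $\kappa^2M^{-1}(1+\kappa)^l$, for $l\ge0$.

This keeps $O(n^{1/5}\log n)$ knots. Let $\tilde\phi$ interpolate $\phi$ linearly between them, and put $u=\phi-\tilde\phi\ge0$.

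Between consecutive retained knots, either $\phi$ is linear, or $\hat q\le1/(Mn^4)$, or $\phi$ varies by at most $\kappa$. In the last case the absolute slopes are all at most $\kappa^2/M$, or all within a factor $1+\kappa$ of each other, so $u\le\kappa^2$. Therefore $\sum u^2\hat q\le2\kappa^4$.

By (S6), $\mu:=\sum u\hat q=n^{-1}\sum_iu(j_i)$. Obtain $\phi^+$ from $\tilde\phi+\mu$ by rounding its values at the retained knots up to multiples of $1/n$. Then $\sum_i\phi^+(j_i)\ge\sum_i\phi(j_i)$, and

$$\sum_j\exp\phi^+(j)\le\exp(\mu+1/n)(1-\mu+\kappa^4)\le\exp(\kappa^4+1/n).$$

Let $\tilde q$ be the normalization of $\exp\phi^+$. The equality case of (S6) gives

$$n\|\sqrt{\hat q}-\sqrt{\tilde q}\|_2^2\le n\sum_j\hat q\log\frac{\hat q}{\tilde q}=\sum_i\log\frac{\hat q}{\tilde q}(j_i)\le2n^{1/5}.$$

Combining this with (S7) and the triangle inequality gives the stated bound. Each retained knot and each rounded value has $n^{O(1)}$ possibilities, which bounds $|\mathcal Q|$. ∎

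For $\theta=(\beta,f)$, let $P_\theta$ be the law under which $X$ has its true distribution and the error is independent of $X$ with density $f$. Let $\mathcal A$ be the class of unions of at most $n^{1/5}$ intervals.

Let $\Omega$ be a nonrandom class of weights $\omega(x)\in[0,1]$ that has a sup-norm $1/n$-net of size $n^{O(1)}$. All weights used below come from finitely many nonrandom families. Each family is $n^{O(1)}$-Lipschitz in a parameter of fixed dimension and of size $n^{O(1)}$. We may therefore assume that $\Omega$ contains their normalized positive and negative parts.

Call $z\in\mathbb R^n$ *typical for $\theta$* if

$$\Big|\{\mathbb P_n\,\omega(X)1_A(\xi)\}^{1/2}-\{E_\theta\,\omega(X)1_A(\xi)\}^{1/2}\Big|\le r\qquad\text{for all }\omega\in\Omega,\ A\in\mathcal A, \tag{S8}$$

both for the latent response $\xi_i=z_i$ and for the residual $\xi_i=z_i-X_i^T\beta$. For a signed weight with $|\omega|\le1$, (S8) implies

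$$|(\mathbb P_n-E_\theta)\,\omega(X)1_A(\xi)|\le4rP_\theta(\xi\in A)^{1/2}+2r^2. \tag{S9}$$

An *imputed sample* $Z^*$ is a draw from the density proportional to the integrand in (3). Denote its law and expectation by $P_\theta^*$ and $E^*$, and put $\epsilon_i^*=Z_i^*-X_i^T\beta$. With $\theta_0=(\beta_0,f_0)$, define the random set

$$\Theta_n=\{\theta\in\mathcal B\times\mathcal F:\ L(\theta)\ge\exp(-n^{1/5})L(\theta_0)\}.$$

**Lemma 4.** *With probability tending to one, $(Z_1,\dots,Z_n)$ is typical for $\theta_0$, and*

$$\sup_{\theta\in\Theta_n}P_\theta^*(Z^*\text{ is not typical for }\theta)\le\exp(-n^{1/5}).$$

*Proof.* We combine a sum of maximized likelihoods, as in Shtarkov (1987), with a change of measure familiar from posterior consistency (Schwartz 1965).

Standardizing $f$ changes neither ranks nor typicality. By Lemma 2, it suffices to consider $\theta=(\gamma,f)$ with $f$ standardized and $\|\gamma\|\le n^2$. We claim that

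$$E\sum_{\rho}\sup_\theta P_\theta(\text{not typical},\ \operatorname{rank}=\rho\mid X_1,\dots,X_n)\le\exp(-3n^{1/5}), \tag{S10}$$

where $\rho$ runs over all rankings.

The first assertion follows from (S10) by taking $\theta=\theta_0$. Given the covariates, $R$ has probability $L(\theta_0)$. So the left side of (S10) equals

$$E\sup_\theta\{P_\theta^*(\text{not typical})\,L(\theta)/L(\theta_0)\},$$

and Markov's inequality gives the second assertion.

To prove (S10), put $e_i=z_i-X_i^T\gamma$. The event $\max_i|e_i|>n^2$ contributes at most $n!\,Cn\exp(-cn^2)$. The rest is at most

$$E\int\sup_\theta1\{z\text{ not typical},\ \max_i|e_i|\le n^2\}\prod_if(e_i)\,dz. \tag{S11}$$

Choose $\gamma'$ from a fixed grid of $n^{O(1)}$ points so that $|x^T(\gamma-\gamma')|\le n^{-2}$ on the support of $X$. Put $e_i'=z_i-X_i^T\gamma'$ and $j_i=\lfloor n^2e_i'\rfloor$. The sequence

$$j\mapsto\sup\{f(e):|n^2e-j|\le2\},\qquad|j|\le n^4+2,$$

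is log-concave, and its value at $j_i$ is at least $f(e_i)$. Since $f$ is bounded and unimodal, the associated step function is within $O(n^{-2})$ of $f$ in $L_1$. Normalize the sequence and apply Lemma 3. We obtain

$$\prod_if(e_i)\le\exp\Big\{5n^{1/5}-\frac n4\|\sqrt f-\sqrt{\tilde f}\|_2^2\Big\}\prod_i\tilde f(e_i'), \tag{S12}$$

where $\tilde f$ belongs to a fixed family of $\exp\{O(n^{1/5}\log^2n)\}$ step densities.

If $\|\sqrt f-\sqrt{\tilde f}\|_2>r/4$, the exponential factor in (S12) is at most $\exp(5n^{1/5}-nr^2/64)$.

Otherwise, take $(\omega,A)$ violating (S8). Replace $\omega$ by a net point and cut $A$ to $[-n^3,n^3]$. Move each endpoint of $A$ to the grid $n^{-2}\mathbb Z$, by an amount between $2n^{-2}$ and $3n^{-2}$. Move outward if the empirical mean is the larger one, and inward otherwise. Then replace $(\gamma,e_i)$ by $(\gamma',e_i')$. Together these changes reduce the discrepancy in (S8) by at most $O(n^{-1/2})$. Replacing $f$ by $\tilde f$ reduces it by at most $r/4$, by the triangle inequality in $L_2$.

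So a discrepancy above $r/2$, relative to $(\gamma',\tilde f)$, occurs for one of $\exp\{O(n^{1/5}\log n)\}$ fixed tests. Under $P_{\gamma',\tilde f}$, each such event has probability at most $2\exp(-nr^2/4)$. This follows from Hoeffding's (1963) Kullback–Leibler bound for means of $[0,1]$-valued variables, because the divergence between Bernoulli laws with means $u,u'$ is at least $(\sqrt u-\sqrt{u'})^2$.

Summing over $\gamma'$, $\tilde f$ and the tests bounds (S11) by $\exp\{O(n^{1/5}\log^2n)-cnr^2\}$. Since $nr^2=n^{1/5}\log^4n$, (S10) follows. ∎

From now on we work on the events of Lemmas 2 and 4.

## S4. Preliminary Rates

Let $\theta=(\beta,f)\in\Theta_n$. Write $F$ for the distribution function of $f$, and $\psi$ for the right derivative of $-\log f$ in the interior of its support. Since $Z^*$ and $Z$ have the same ranks, there is an increasing homeomorphism $H^*$ of $\mathbb R$ with $H^*(Z_i)=Z_i^*$. Put $\delta(z)=H^*(z)-z$.

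**Lemma 5.** *Uniformly over $\theta\in\Theta_n$ and typical $Z^*$:*

*(a) $\|\beta-\beta_0\|\le Cr$.*

*(b) $\sup_ed\{F(e),F_0(e)\}\lesssim r$.*

*(c) $\delta\lesssim r/\sqrt{\pi_Z}$ on $J_Z$.*

*(d) $J$ lies in the interior of the support of $f$. On $J$ we have $\psi\lesssim1$ and $\psi-\psi_0\lesssim(r^{1/3}\psi_0'+r)/\sqrt\pi$.*

*Proof.* The indicators $1\{Z_i\le z\}$ and $1\{Z_i^*\le H^*(z)\}$ coincide. Applying (S8) to both samples gives, for all $z$ and all $\omega\in\Omega$,

$$\Big|[E\omega(X)F\{H^*(z)-X^T\beta\}]^{1/2}-[E\omega(X)F_0(z-S)]^{1/2}\Big|\le2r. \tag{S13}$$

The same holds with $1-F$ and $1-F_0$.

Let $\varrho(x)\in[0,1]$ be the density, with respect to the law of $X$, of the minorizing measure in Condition 2. Write $x=sx_0+x_\perp$, and let $s_0$ be the midpoint of $\mathcal S$. Let $t_l$ be the triangular probability density on $[-l,l]$.

**(a)** We have $x^T\beta=\lambda s+\beta_\perp^Tx_\perp$, where $\lambda=x_0^T\beta$ and $\beta_\perp$ is the projection of $\beta$ on $\beta_0^\perp$. Fix a small $l>0$. Put $Q(u)=F\{H^*(0)-u\}$, a nonincreasing function, and use (S13) at $z=0$.

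Take the two weights $\varrho\,t_l(s-s_0\pm l)$. Moving the window to the right lowers the average of $F_0(-s)$ by a fixed amount. It must then lower the average of $Q(x^T\beta)$, so $\lambda>0$.

If $\beta_\perp\ne0$, put

$$y=\beta_\perp^T\Big(x_\perp-\int x_\perp d\nu\Big)\Big/\|\beta_\perp\|,\qquad\alpha=\min(\|\beta_\perp\|/\lambda,\ \alpha_0),$$

where $\alpha_0>0$ is a small constant. Use the signed weight $\varrho\,y\,t_l(s+\alpha y-s_0)$ and substitute $s'=s+\alpha y$. Up to the factor $c_0$, the two expectations are

$$\iint y\,t_l(s'-s_0)\,Q\{\lambda s'+(\|\beta_\perp\|-\lambda\alpha)y+\text{const}\}\,d\nu\,ds'\le0,$$

$$\iint y\,t_l(s'-s_0)\,F_0(\alpha y-s')\,d\nu\,ds'\ge c\alpha.$$

Both inequalities hold because the inner integral is the covariance of $y$ with a monotone function of $y$, and the variance of $y$ is bounded below. Hence $\alpha\le Cr$, and so $\|\beta_\perp\|\le Cr$. As $\lambda>0$ and $x_0^T\beta_0=1$, part (a) follows.

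**(b)** Put $\Phi=F*t_\tau$ and $\Phi_0=F_0*t_\tau$. Use the weight $\tau\varrho\,t_\tau(x^T\beta-s)$ for a fixed $s$ with $|s-s_0|\le\tau$. The first expectation in (S13) equals $(c_0\tau/\lambda)\Phi\{H^*(z)-s\}$. By (a), the second lies between the two values $(c_0\tau/\lambda)\Phi_0(z-s\pm Cr)$. By (S2),

$$d[\Phi\{H^*(z)-s\},\ \Phi_0(z-s)]\lesssim r\qquad\text{for all }z.$$

Let $K$ be the inverse of $H^*$, and let $|\Delta|\le\tau$. The choices $(z,s)=(K(u),s_0)$ and $(K(u+\Delta),s_0+\Delta)$ give the same argument of $\Phi$. Fix a small $\eta>0$. Then (S3) shows that

$$K(u+\Delta)-K(u)-\Delta\lesssim r\big/\sqrt{\pi\{K(u)-s_0\}}$$

whenever $\pi\{K(u)-s_0\}\ge n^{-4/5+\eta}$. In this range the error is $o(\tau)$.

Move from $H^*(s_0)$ to $H^*(z)$ in steps of length $\tau$, with a shorter last step. Each full step moves $K$ by at least $\tau/2$, so there are $O(\log^2n)$ steps. The function $\pi$ decreases along the way. With $c^*=H^*(s_0)-s_0$, summing the errors gives

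$$\delta(z)-c^*\lesssim r/\sqrt{\pi(z-s_0)}\qquad\text{if }\pi(z-s_0)\ge n^{-4/5+\eta}. \tag{S14}$$

Now let $\pi(e)\ge n^{-4/5+2\eta}$. By (S14), part (a) and monotonicity of $H^*$, there is $\Delta\lesssim r/\sqrt{\pi(e)}$ such that, for every $i$ with $|S_i-s_0|\le\tau$,

$$\epsilon_i\le e-\Delta\ \Longrightarrow\ \epsilon_i^*\le e+c^*\ \Longrightarrow\ \epsilon_i\le e+\Delta.$$

Apply (S8) to both sets of residuals, with weight $\tau\varrho\,t_\tau(x^T\beta_0-s_0)$. By (S1), $d\{F_0(e\pm\Delta),F_0(e)\}\lesssim r$. Hence $d\{F(e+c^*),F_0(e)\}\lesssim r$.

For the remaining $e$, monotonicity gives the bound $Cn^{-2/5+\eta}$. Since $\eta$ is arbitrary, $d\{F(e+c^*),F_0(e)\}\lesssim r$ on all of $\mathbb R$. Both medians are zero, so taking $e=-c^*$ and using (S3) gives $c^*\lesssim r$. Part (b) now follows from (S2).

**(c)** Put $G(u)=EF(u-X^T\beta)$. Parts (a) and (b), (S2) and Minkowski's inequality give $\sup_ud\{G(u),G_0(u)\}\lesssim r$. With $\omega=1$ in (S13), we obtain $d[G_0\{H^*(z)\},G_0(z)]\lesssim r$. Apply (S3).

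**(d)** Fix $e\in J$ and put

$$l=\min\{\tau,\ r^{1/3}/\sqrt{\pi(e)}\},\qquad\Delta=r/\{l\sqrt{\pi(e)}\}\lesssim n^{-1/10}.$$

By (b) and (S1), $\int f/\int f_0=1+\tilde O(\Delta)$ over every interval of length $l$ in $[e-4l,e+4l]$. So $[e-3l,e+3l]$ is interior to the support of $f$. Moreover, there are $e_1\in[e,e+l]$ and $e_2\in[e+2l,e+3l]$ at which $\log(f/f_0)\lesssim\Delta$. Convexity of $-\log f$ gives

$$\psi(e)\le\frac{\log f(e_1)-\log f(e_2)}{e_2-e_1}\le\psi_0(e+3l)+\tilde O(\Delta/l).$$

The symmetric argument gives a lower bound, so $\psi(e)-\psi_0(e)\lesssim l\psi_0'(e)+\Delta/l$. Finally,

$$\Delta/l\lesssim\{r+r^{1/3}\pi(e)\}/\sqrt{\pi(e)},$$

and $\pi\le C\psi_0'$ by Condition 3. Both assertions follow. ∎

## S5. Score Equations

In this section and the next, $\theta=(\beta,f)\in\Theta_n$ and $f$ maximizes $L(\beta,\cdot)$. Holding the covariates fixed, put

$$k_i(e)=P_\theta(\operatorname{rank}=R\mid\epsilon_i=e)/L(\theta),\qquad k=n^{-1}\sum_ik_i.$$

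Each $k_i$ is bounded and continuous, and $\epsilon_i^*$ has density $k_if$. Define

$$D(e)=\int_{-\infty}^e(k-1)f,\qquad\bar D(e)=\int_{-\infty}^eD.$$

Let $\sigma=-df$. This finite signed measure equals $\psi f\,de$ inside the support of $f$, and may have atoms at the endpoints. For $u(x,e)$ with $u$ and $u'$ bounded and continuous in $e$, put

$$\Lambda(u)=\frac1n\sum_i\Big\{\int u(X_i,e)k_i(e)\,\sigma(de)-\int u'(X_i,e)k_i(e)f(e)\,de\Big\}.$$

Apart from the endpoint atoms, $\Lambda(u)=E^*\mathbb P_n(u\psi-u')(X,\epsilon^*)$.

Part (c) of the next lemma is the analogue of the characterization in Dümbgen and Rufibach (2009).

**Lemma 6.**

*(a) $L(\cdot,f)$ is differentiable at $\beta$, and $n^{-1}v^T\nabla_\beta\log L=\Lambda(v^Tx)$.*

*(b) $\Lambda\{b(e+x^T\beta)\}=0$ for every compactly supported $b\in C^1$.*

*(c) $\bar D\ge0$. Inside the support of $f$, $\bar D=D=0$ almost everywhere with respect to $d\psi$.*

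*(d) For $y$ inside the support, $\int_{(y,\infty)}k\,d\sigma\le f(y)-\psi(y)D(y)$. The mirror-image bound holds on $(-\infty,y)$.*

*Proof.* Here $n$ is fixed. The integral (3) is a bounded multilinear function of its $n$ densities in $L_1$. Replacing the $i$th density by $f_{i,t}$, with $\|f_{i,t}-f\|_1=O(t)$, therefore multiplies $L$ by

$$1+\sum_i\int k_i(f_{i,t}-f)+O(t^2). \tag{S15}$$

Part (a) follows because $\{f(\cdot-t)-f\}/t\to\sigma$ weakly.

For (b), the map $z\mapsto z+tb(z)$ preserves ranks when $t$ is small. So $L$ is unchanged by the choice

$$f_{i,t}(e)=f\{e+tb(e+X_i^T\beta)\}\{1+tb'(e+X_i^T\beta)\}.$$

The difference quotients are bounded in $L_1$ and converge weakly to $b'f\,de-b\,d\sigma$, with $b$ evaluated at $e+X_i^T\beta$. Now use (S15).

For any integrable log-concave $f_t$, maximality gives $L(\beta,f_t)\le(\int f_t)^nL(\beta,f)$. If $\|f_t-f\|_1=O(t)$, then (S15) yields

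$$\int(k-1)(f_t-f)\le O(t^2). \tag{S16}$$

Taking $f_t(e)=f(e)\exp\{-t(y-e)_+\}$ gives $\bar D(y)\ge0$. For a compact interval $B$ inside the support, the function

$$f_t(e)=f(e)\exp\Big\{t\int_B(y-e)_+\,d\psi(y)\Big\}$$

is log-concave and integrable for small $t>0$. It gives $\int_B\bar D\,d\psi\le0$. So $\bar D=0$ almost everywhere for $d\psi$. At each such point $\bar D$ has a minimum, and hence $D=0$ there. This proves (c).

For (d), insert a linear piece into $\log f$ at $y$:

$$f_t(e)=\begin{cases}f(e),&e\le y,\\ f(y)\exp\{-\psi(y)(e-y)\},&y<e\le y+t,\\ f(e-t)\exp\{-t\psi(y)\},&e>y+t.\end{cases}$$

This function is log-concave, and $(f_t-f)/t$ converges weakly to the restriction of $\sigma-\psi(y)f\,de$ to $(y,\infty)$. Apply (S16), using $\sigma\{(y,\infty)\}=f(y)$ and $\int_y^\infty(k-1)f=-D(y)$. ∎

Put $\varepsilon_n=n^{-21/40}$. Note that $r^{4/3}\lesssim\varepsilon_n$ and $rn^{-1/8}\lesssim\varepsilon_n$.

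**Lemma 7.** *Uniformly in $\theta$,*

$$\int_{J^c}(k+1)(f\,de+d|\sigma|)\lesssim n^{-3/5}. \tag{S17}$$

*If $u=u(e)$ and its first three derivatives are $\lesssim1$ on $\mathbb R$, then $\Lambda(u)\lesssim\varepsilon_n$. For $h$ as in Lemma 1, $\int h\,dD\lesssim\varepsilon_n$.*

*Proof.* We have $D(e)=E^*\mathbb P_n1\{\epsilon^*\le e\}-F(e)$. So Lemma 4, (S9) and Lemma 5(b) give

$$D\lesssim r\sqrt\pi\quad\text{on }J. \tag{S18}$$

Let $y$ be the right endpoint of $J$. By Lemma 5(d), $\psi>0$ to the right of some fixed point. Hence $\sigma\ge0$ on $(y,\infty)$, and

$$f(y)\le\{1-F(y-\tau)\}/\tau\lesssim n^{-3/5}.$$

Lemma 6(d) and (S18) now give (S17) for the right tail. The left tail is symmetric.

Next we bound $\bar D$ on $J'=\{\pi\ge n^{-1/4}\}$. Put $\chi=1/\psi_0'$, so that $|\chi'|\le C\chi$. By Lemma 5(d) and $\chi\le C/\pi$,

$$\chi(\psi-\psi_0)\lesssim r^{1/3}/\sqrt\pi\lesssim n^{-1/120}\quad\text{on }J'.$$

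Let $A_1=\int_{J'}\bar D$, and let $A_2$ be the sum of the values of $\bar D$ at the two endpoints of $J'$. Lemma 6(c) gives $A_1=\int_{J'}\bar D\chi\,d(\psi_0-\psi)$. Integrating by parts and using (S18),

$$A_1\lesssim n^{-1/120}(A_1+A_2)+r^{4/3}.$$

Averaging $\bar D$ over an interval of length $\tau$ at each end of $J'$, and using (S18), gives $A_2\lesssim A_1+rn^{-1/8}$. Therefore $A_1+A_2\lesssim\varepsilon_n$.

It follows that

$$\int_JD\phi\,de\lesssim\varepsilon_n\qquad\text{whenever }\phi\lesssim1\text{ and }|d\phi|\lesssim de+d\psi\text{ on }J. \tag{S19}$$

On $J\setminus J'$ this follows from (S18). On $J'$, integrate by parts and use the bound on $A_1+A_2$ together with $\int\bar D\,d\psi=0$.

Finally, $\int u\,d\sigma=\int u'f$. So (S17), integration by parts and Lemma 6(c) give

$$\Lambda(u)=\int_J(u\psi-u')\,dD+\tilde O(n^{-3/5})=-\int_JD\,(u'\psi-u'')\,de+\tilde O(n^{-3/5}).$$

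In the same way, $\int h\,dD=-\int_JDh'\,de+\tilde O(n^{-3/5})$. Apply (S19) to both. ∎

## S6. Expansion of the Score

**Lemma 8.** *Fix $(v,h)$ as in Lemma 1 and put $g=g_{v,h}$. With probability tending to one,*

$$\frac1nv^T\nabla_\beta\log L(\beta,f)+\int h\,dF=\mathbb P_ng(X,\epsilon)-E(g\psi_0X)^T(\beta-\beta_0)+\tilde O(\varepsilon_n),$$

*uniformly over all $(\beta,f)\in\Theta_n$ such that $f$ maximizes $L(\beta,\cdot)$.*

*Proof.* Multiply $a$ by a smooth cutoff to obtain a function $b$ that equals $a$ within distance $\sup\|x\|+1$ of $J$ and vanishes one unit further out. Let $\chi$ be a smooth cutoff that equals one on $J$ and vanishes at distance one from $J$. Define

$$w_\beta(x,e)=v^Tx+b(e+x^T\beta)-E\{v^TX+b(e+X^T\beta)\},\qquad g_\beta=(w_\beta\psi_0-w_\beta'+h)\chi.$$

By tameness, $b$ and its first three derivatives are $\lesssim1$. So are $g_\beta$ and its derivatives in $(e,\beta)$ up to order two. Also $g_{\beta_0}=g\chi$.

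By Lemma 6(a), Lemma 6(b) and Lemma 7, the left side of the assertion is $\Lambda(w_\beta)+E^*\mathbb P_nh(\epsilon^*)+\tilde O(\varepsilon_n)$. By (S17), this equals $E^*(T_1+T_2)+\tilde O(\varepsilon_n)$, where

$$T_1=\mathbb P_n\{w_\beta(\psi-\psi_0)1_J\}(X,\epsilon^*),\qquad T_2=\mathbb P_ng_\beta(X,\epsilon^*).$$

Both terms are $\lesssim1$ for every $Z^*$. By Lemma 4, we need only consider typical $Z^*$.

**The term $T_1$.** Partition $J$ into $O(\log^2n)$ blocks $B$ of length at most $\tau$. Let $e_B$ be the left endpoint of $B$ and put $\pi_B=\pi(e_B)$. For $e\in B$,

$$w_\beta(x,e)=w_\beta(x,e_B)+\int_B1\{e>y\}w_\beta'(x,y)\,dy.$$

The weights $w_\beta(\cdot,e_B)$ and $w_\beta'(\cdot,y)$ have mean zero, and $X$ is independent of the residual under $P_\theta$. Lemma 5(b) gives $\int_Bf\lesssim\pi_B$. Hence (S9) yields

$$\mathbb P_nw_\beta(X,\epsilon^*)1_A(\epsilon^*)\lesssim r\sqrt{\pi_B}\qquad\text{for all }A\in\mathcal A\text{ with }A\subset B. \tag{S20}$$

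Cut $B$ into $\lfloor n^{1/5}\rfloor$ equal cells. On each cell, let $\bar\psi$ equal the value of $\psi_0$ at the left endpoint. The functions $\psi-\bar\psi$ and $\psi_0-\bar\psi$ are monotone on each cell, so their upper level sets belong to $\mathcal A$. By Lemma 5(d) and (S1), both functions are $\lesssim r^{1/3}/\sqrt{\pi_B}$. Integrating (S20) over the levels and summing over the blocks gives $T_1\lesssim r^{4/3}$.

**The term $T_2$.** We have $\epsilon^*-\epsilon=\delta(Z)-X^T(\beta-\beta_0)$. Taylor's formula and Lemma 5(a), (c) give

$$\begin{aligned}T_2={}&\mathbb P_n1_{J_Z}(Z)\Big[g_{\beta_0}+g_{\beta_0}'\{\delta(Z)-X^T(\beta-\beta_0)\}+(\nabla_\beta g_{\beta_0})^T(\beta-\beta_0)\Big]\\&+\tilde O\Big[\mathbb P_n1_{J_Z^c}(Z)+r^2\,\mathbb P_n\{1_{J_Z}(Z)/\pi_Z(Z)\}\Big],\end{aligned}$$

with the functions evaluated at $(X,\epsilon)$.

In what follows, Markov's inequality is applied only to variables that depend on neither $\theta$ nor $Z^*$. The bounds therefore hold on one event of probability tending to one.

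- Since $P(Z\notin J_Z)=2n^{-3/5}$ and $E\{1_{J_Z}(Z)/\pi_Z(Z)\}\le2\log n$, the remainder is $\tilde O(n^{-3/5})$.
- On $J_Z$ we have $\delta\lesssim n^{-1/10}$, and $g,g'$ have moments of all orders. By Hölder's inequality, replacing $g_{\beta_0},g_{\beta_0}'$ by $g,g'$ costs $\tilde O(n^{-3/5})$. So does dropping $1_{J_Z}$ from the terms that do not contain $\delta$.
- The mean $Eg_\beta(X,\epsilon)$ does not depend on $\beta$, so $\mathbb P_n\nabla_\beta g_{\beta_0}\lesssim n^{-1/2}$.
- Integration by parts gives $E(g'X)=E(g\psi_0X)$, so $\mathbb P_ng'X=E(g\psi_0X)+\tilde O(n^{-1/2})$.

It remains to bound $\mathbb P_ng'(X,\epsilon)\delta(Z)1_{J_Z}(Z)$. Partition $J_Z$ into $O(n^{1/10}\log n)$ cells $C_j$ of length at most $n^{-1/10}$. Since $\delta(z)+z$ is increasing, the supremum and total variation of $\delta$ on each cell are $\lesssim n^{-1/10}$. Summation by parts bounds the term by $\tilde O(n^{-1/10})\sum_jM_j$, where

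$$M_j=\sup_z|\mathbb P_ng'(X,\epsilon)1\{Z\in C_j,\ Z\le z\}|.$$

By Lemma 1(a), the variables $g'(X_i,\epsilon_i)$ are independent and centered given $Z_1,\dots,Z_n$. Doob's inequality gives $EM_j^2\le4n^{-1}E\{g'^21_{C_j}(Z)\}$. By Cauchy–Schwarz, $\sum_jEM_j\lesssim n^{1/20-1/2}$. The term is therefore $\lesssim n^{-11/20}$, which completes the proof. ∎

## S7. Proofs of Theorems 1–3 and Corollary 1

**Proof of Theorem 1.** Existence follows from Lemma 2. Every maximizer lies in $\Theta_n$, so Lemma 5(b) gives the rate for $\hat F$. Lemma 8, with $h=0$ and $v$ running through a basis, gives

$$n^{-1}\nabla_\beta\log L(\beta,f)=n^{-1/2}U_n-I_0(\beta-\beta_0)+\tilde O(\varepsilon_n). \tag{S21}$$

For later use, let $\mathcal V$ be any linear subspace containing $\beta_0$, with orthogonal projection $\Pi$. Let $(\check\beta,\check f)$ maximize $L$ over $(\mathcal B\cap\mathcal V)\times\mathcal F$. This maximizer also exists and lies in $\Theta_n$. Stationarity on the sphere gives $n^{-1}\Pi\nabla_\beta\log L=\mu\check\beta$ for some scalar $\mu$.

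Multiply (S21) by $\beta_0^T$. Since $\beta_0^TU_n=0$ and $I_0\beta_0=0$, we get $\mu\lesssim\varepsilon_n$. Also $\beta_0^T(\check\beta-\beta_0)=-\|\check\beta-\beta_0\|^2/2=O(r^2)$. As $I_0$ is positive definite on $\beta_0^\perp$,

$$\sqrt n(\check\beta-\beta_0)=(\Pi I_0\Pi)^+U_n+o_p(1). \tag{S22}$$

The case $\mathcal V=\mathbb R^p$ is the stated expansion. An estimator that is asymptotically linear with the efficient influence function is regular and efficient (van der Vaart 1998, Lemma 25.23). ∎

**Proof of Corollary 1.** If $E(v^TX\mid S)=c_1+c_2S$, then $a(z)=-c_2z$ gives $w=v^T\{X-E(X\mid S)\}$ and $w'=0$. This solves (S4) with $h=0$. The resulting $\tilde\ell$ is the residual of $X\psi_0$ after projection on $\psi_0$ and $S\psi_0$. These are the scores for $\alpha$ and $\|\gamma\|$ in the parametric model. ∎

**Proof of Theorem 2.** Expansion (4) has the form studied by Murphy and van der Vaart (2000). We obtain it by integrating (S21). Let $Q_n(\beta)$ be the quadratic function in (4). Let $\beta_t$ be a unit-speed geodesic starting at $\beta_0$ and staying in the stated neighborhood. Put $u(t)=pl(\beta_t)-Q_n(\beta_t)$, a continuous function.

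Consider any initial interval of $t$ on which

$$pl(\beta_t)\ge\log L(\theta_0)-n^{1/5}. \tag{S23}$$

By Lemma 2, at each such $t$ there is a maximizing density $f_t$, and $(\beta_t,f_t)\in\Theta_n$. The function $s\mapsto\log L(\beta_s,f_t)-Q_n(\beta_s)$ lies below $u$ and touches it at $s=t$. By (S21), its derivative at $t$ is at most $B_n=n^{0.48}$ in absolute value.

So the right Dini derivatives of $u$ are at least $-B_n$, and its left Dini derivatives are at most $B_n$. Since $u$ is continuous, it is $B_n$-Lipschitz on the interval. Hence $|u(t)-u(0)|=O(n^{-0.02}\log n)$.

Now $pl(\beta_0)\ge\log L(\theta_0)$, and $Q_n=O_p(\log^2n)$ uniformly on the neighborhood. With probability tending to one, equality in (S23) is therefore never reached along any such geodesic. This proves (4).

Substituting (S22) into (4), the likelihood ratio statistic for $\mathcal V$ equals

$$U_n^T\{I_0^+-(\Pi I_0\Pi)^+\}U_n+o_p(1).$$

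Since $U_n\rightsquigarrow N(0,I_0)$, this converges to $\chi_q^2$. In the same way, $2\{pl(\hat\beta)-pl(\beta_0)\}=U_n^TI_0^+U_n+o_p(1)\rightsquigarrow\chi^2_{p-1}$. ∎

**Proof of Theorem 3.** The functions $f_0$ and $f_0'$ are bounded, and

$$Eh_t'(\epsilon)=\int\{f_0(e+t)-f_0(e-t)\}f_0(e)\,de=0.$$

So Lemmas 1 and 8 apply to $h_t$. We have the exact identity

$$\hat\Gamma(t)-\Gamma_0(t)=\int h_t\,d(\hat F-F_0)+\int(\hat F-F_0)(e+t)\,d(\hat F-F_0)(e).$$

By Lemma 5(d), the total variation of $\hat f-f_0$ on $J$ is $\lesssim1$. Compare this function with its averages over cells of length about $\sqrt r$, and use Lemma 5(b). Adding the mass of $J^c$ gives $\|\hat f-f_0\|_1\lesssim\sqrt r$. The second integral is therefore $\lesssim r^{3/2}$, and so is $o(n^{-1/2})$.

For the first integral, use Lemma 8 with $v=0$, Theorem 1 and $Eg_t=Eh_t$. This gives the stated expansion.

By the proof of Lemma 1(b), $\zeta_t$ lies in the tangent space. By (S5), it is orthogonal to the scores for $H$ and for the law of $X$. It is orthogonal to $v^TX\psi_0$ for $v\perp\beta_0$, because $I_0^+I_0v=v$. Its covariance with a centered score $u(\epsilon)$ is $E(h_tu)$, which is the derivative of $\Gamma_0(t)$ along that score. Hence $\zeta_t$ is the efficient influence function. ∎

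## References

Abrevaya, J. (2003). Pairwise-difference rank estimation of the transformation model. *J. Bus. Econom. Statist.* 21, 437–447.

Bach, F. (2010). Self-concordant analysis for logistic regression. *Electron. J. Stat.* 4, 384–414.

Balabdaoui, F., Jankowski, H., Rufibach, K. and Pavlides, M. (2013). Asymptotics of the discrete log-concave maximum likelihood estimator and related applications. *J. R. Stat. Soc. B* 75, 769–790.

Bickel, P. J. and Ritov, Y. (1997). Local asymptotic normality of ranks and covariates in transformation models. In *Festschrift for Lucien Le Cam*. Springer.

Cavanagh, C. and Sherman, R. P. (1998). Rank estimators for monotonic index models. *J. Econometrics* 84, 351–381.

Doksum, K. A. (1987). An extension of partial likelihood methods for proportional hazard models to general transformation models. *Ann. Statist.* 15, 325–345.

Dümbgen, L. and Rufibach, K. (2009). Maximum likelihood estimation of a log-concave density and its distribution function: basic properties and uniform consistency. *Bernoulli* 15, 40–68.

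Dümbgen, L., Samworth, R. and Schuhmacher, D. (2011). Approximation by log-concave distributions, with applications to regression. *Ann. Statist.* 39, 702–730.

Feng, O. Y., Kao, Y.-C., Xu, M. and Samworth, R. J. (2024). Optimal convex M-estimation via score matching. arXiv:2403.16688.

Han, A. K. (1987). Non-parametric analysis of a generalized regression model. *J. Econometrics* 35, 303–316.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 13–30.

Hoff, P. and Basu, S. (2026). Extended rank regression for all ordinal data. arXiv:2607.25006.

Horowitz, J. L. (1996). Semiparametric estimation of a regression model with an unknown transformation of the dependent variable. *Econometrica* 64, 103–137.

Kalbfleisch, J. D. and Prentice, R. L. (1973). Marginal likelihoods based on Cox's regression and life model. *Biometrika* 60, 267–278.

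Klaassen, C. A. J. (2007). A Sturm–Liouville problem in semiparametric transformation models. In *Advances in Statistical Modeling and Inference*. World Scientific.

Laha, N. (2021). Adaptive estimation in symmetric location model under log-concavity constraint. arXiv:2105.04287.

Murphy, S. A. and van der Vaart, A. W. (2000). On profile likelihood. *J. Amer. Statist. Assoc.* 95, 449–465.

Pettitt, A. N. (1982). Inference for the linear model using a likelihood based on ranks. *J. R. Stat. Soc. B* 44, 234–243.

Samworth, R. J. (2018). Recent progress in log-concave density estimation. *Statist. Sci.* 33, 493–509.

Schwartz, L. (1965). On Bayes procedures. *Z. Wahrsch. Verw. Gebiete* 4, 10–26.

Shtarkov, Yu. M. (1987). Universal sequential coding of single messages. *Probl. Inf. Transm.* 23, 175–186.

Tang, W., He, K., Xu, G. and Zhu, J. (2023). Survival analysis via ordinary differential equations. *J. Amer. Statist. Assoc.* 118. arXiv:2009.03449.

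van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Yu, T., Li, P., Chen, B., Yuan, A. and Qin, J. (2021). Maximum pairwise-rank-likelihood-based inference for the semiparametric transformation model. arXiv:2103.13435.

Zeng, D. and Lin, D. Y. (2007). Maximum likelihood estimation in semiparametric regression models with censored data. *J. R. Stat. Soc. B* 69, 507–564.
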